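# A Short Proof of the Mason–Shorack–Wellner Limit Theorems for Oscillation Moduli of the Uniform Empirical Process

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\omega_n(a)$ be the oscillation modulus of the uniform empirical process, and let $a_n\to0$. Mason, Shorack and Wellner described the almost sure behavior of $\omega_n(a_n)$ in three ranges: $a_n\sim cn^{-1}\log n$ with $0<c<\infty$; $a_n=c_nn^{-1}\log n$ with $c_n\to0$ and $\log(1/c_n)=o(\log n)$; and $a_n=(\log n)^{-c+o(1)}$ with $0\le c<\infty$. We prove their theorem by one elementary argument that covers all three ranges. It rests on two inequalities for a planar Poisson process, and uses neither strong approximation nor an Erdős–Rényi law. The constant originally stated for the negative oscillations is incorrect, and we prove that assertion with the correct constant. Stute's theorem and the corresponding results for the Lipschitz-$\frac12$ modulus follow from the same argument.

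## 1. Introduction

Write $\Gamma_n$ for the empirical distribution function of the first $n$ terms of an iid uniform $(0,1)$ sequence $\xi_1,\xi_2,\dots$, and put $U_n(u)=n^{1/2}(\Gamma_n(u)-u)$. The letter $C$ always denotes a possibly empty interval $(u,v]\subset(0,1]$, with $|C|=v-u$ and $U_n(C)=U_n(v)-U_n(u)$. The moduli to be studied are

$$\omega_n^\pm(a)=\sup_{|C|\le a}\pm U_n(C),\qquad \omega_n(a)=\sup_{|C|\le a}|U_n(C)|,\qquad \tilde\omega_n(a)=\sup_{|C|\ge a}\frac{|U_n(C)|}{|C|^{1/2}}.$$

We abbreviate $\log\log n$ to $\log_2n$.

Stute [15] proved that

$$\omega_n(a_n)\sim(2a_n\log(1/a_n))^{1/2}\quad\text{a.s.}\tag{1}$$

when $a_n\searrow0$, $na_n\nearrow\infty$, and

$$\log(1/a_n)/\log_2n\to\infty,\qquad \log(1/a_n)/(na_n)\to0.\tag{2}$$

The main theorem of Mason, Shorack and Wellner [12, Theorem 1] treats the boundary cases in which one of the conditions (2) fails. Their upper bounds combine exponential inequalities of James and Shorack, two different discretizations, and a blocking inequality adapted from [15]. For short intervals, their lower bound is quoted from the Erdős–Rényi law in [11]. For long intervals it uses the Komlós–Major–Tusnády approximation [10] together with theorems on the increments of the Kiefer process (see [4]).

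Chapter 14 of Shorack and Wellner [14] gives an account of this theory. Einmahl and Ruymgaart [8] and Einmahl [7] treat the multivariate case, and Deheuvels and Mason [6] and Deheuvels [5] obtain functional versions. Comparison with Poisson probabilities is a standard tool in this literature; Varron [16] extends it to events involving a block of sample sizes. McDiarmid and Müller [13] find by elementary estimates the first-order behavior of the largest number of sample points in a window. This determines $\omega_n^+$ for the short intervals considered here, but not for long ones, where the centering cancels the first-order term.

In this paper we prove the whole theorem, upper and lower bounds, from Doob's and Kolmogorov's inequalities, the Borel–Cantelli lemmas, and the classical law of the iterated logarithm for real iid variables. Three things keep the proof short.

1. The entire sample sequence is placed in one planar Poisson process, so that de-Poissonization is a pathwise identity.
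2. Our two inequalities hold over a whole block of times, so that no chaining or separate blocking lemma is needed.
3. Both inequalities are expressed through one monotone, homogeneous function $g$, so that the Poisson and Gaussian ranges need no separate tail estimates.

The individual devices are classical. Poissonization of the empirical process goes back to Kac [9], and repeated use of Doob's inequality to Cairoli [2] and Wichura [17]. The variational formula for $g$ is the usual one for an inverse Cramér transform [1, Chapter 2]. The lower bound is the change-of-measure argument of large deviation theory, in its relative entropy form. Our contribution is the proof obtained by combining them.

Section 2 treats $\omega_n$ and Sect. 3 treats $\tilde\omega_n$. The two inequalities are proved in the appendix.

## 2. Limit Theorems for the Oscillation Modulus

Put $h(x)=x\log x-x+1$, with $h(0)=1$. For $c>0$, let $\beta_c^+$ be the root of $h(\beta)=1/c$ in $(1,\infty)$. Let $\beta_c^-$ be the root in $(0,1)$ if $c>1$, and let $\beta_c^-=0$ if $c\le1$.

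**Theorem 1.** *Let $0<a_n<1$ and $a_n\to0$.*

(I) *If $na_n/\log n\to c\in(0,\infty)$, then almost surely*

$$\frac{\omega_n(a_n)}{(2a_n\log(1/a_n))^{1/2}}\to\Big(\frac c2\Big)^{1/2}(\beta_c^+-1),\qquad \frac{\omega_n^\pm(a_n)}{(2a_n\log(1/a_n))^{1/2}}\to\Big(\frac c2\Big)^{1/2}|\beta_c^\pm-1|.$$

(II) *If $a_n=c_nn^{-1}\log n$, where $c_n\to0$ and $\log(1/c_n)=o(\log n)$, then*

$$\frac{n^{1/2}\log(1/c_n)}{\log n}\,\omega_n(a_n)\to1\quad\text{a.s.}$$

(III) *If $\log(1/a_n)/\log_2n\to c\in[0,\infty)$, then almost surely*

$$\liminf_{n\to\infty}\frac{\omega_n(a_n)}{(2a_n\log_2n)^{1/2}}=c^{1/2},\qquad \limsup_{n\to\infty}\frac{\omega_n(a_n)}{(2a_n\log_2n)^{1/2}}=(1+c)^{1/2},$$

*and the same ratio converges to $c^{1/2}$ in probability.*

No monotonicity of $a_n$ is assumed. Remarks 1–3 compare this statement with the one in [12].

For $\mu,L>0$ define

$$g^\pm(\mu,L)=\mu\,|\beta^\pm_{\mu/L}-1|=\inf_{\theta>0}\frac{L+\mu(e^{\pm\theta}-1\mp\theta)}{\theta}.\tag{3}$$

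Roughly, this is the deviation from its mean $\mu$ that a Poisson variable makes with probability $e^{-L}$. The second equality in (3) and the following properties are checked in the appendix.

**G1.** $g^\pm$ is nondecreasing in each argument, and $g^\pm(r\mu,rL)=r\,g^\pm(\mu,L)$ for $r>0$. In particular, asymptotically equivalent arguments give asymptotically equivalent values.

**G2.** $\min\{\mu,(\mu L)^{1/2}\}\le g^-(\mu,L)\le(2\mu L)^{1/2}\le g^+(\mu,L)$.

**G3.** $g^\pm(\mu,L)\sim(2\mu L)^{1/2}$ as $\mu/L\to\infty$, and $g^+(\mu,L)\sim L/\log(L/\mu)$ as $\mu/L\to0$.

All parts of Theorem 1 are special cases of the next result. Set

$$\ell_n=\log(1/a_n)+\log_2n,\qquad g_n^\pm=g^\pm(na_n,\ell_n).$$

**Theorem 2.** *Fix a sign, and suppose that $0<a_n<1$ and*

$$a_n\to0,\qquad g_n^\pm\to\infty,\qquad \log(1/a_n)/\ell_n\to\kappa\in[0,1].\tag{4}$$

*Then $R_n=n^{1/2}\omega_n^\pm(a_n)/g_n^\pm$ satisfies*

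$$\liminf_{n\to\infty}R_n=\kappa^{1/2}\ \text{ a.s.},\qquad \limsup_{n\to\infty}R_n=1\ \text{ a.s.},\qquad R_n\xrightarrow[p]{}\kappa^{1/2}.\tag{5}$$

*If (4) holds for the plus sign, then (5) also holds for $R_n=n^{1/2}\omega_n(a_n)/g_n^+$.*

Let $T_1<T_2<\cdots$ be the arrival times of a unit rate Poisson process independent of the $\xi_i$. The points $(T_i,\xi_i)$ form a Poisson process of unit intensity on $(0,\infty)\times(0,1]$. Put

$$Z_t(C)=\#\{i:T_i\le t,\ \xi_i\in C\}-t|C|,\qquad M_t^\pm(a)=\sup_{|C|\le a}\pm Z_t(C).$$

Then, for every $n$ and $C$,

$$n^{1/2}U_n(C)=Z_{T_n}(C)+(T_n-n)|C|.\tag{6}$$

In the following two inequalities either sign may be taken, $1<\rho\le2$, $0<a\le1$, and $\tau,L>0$.

**Inequality 1.**

$$P\Big(\sup_{t\le\tau}M_t^\pm(a)>\rho\,g^\pm(\tau a,L)\Big)\le\frac{128}{\rho-1}\cdot\frac{e^{-L}}a.$$

**Inequality 2.** Let $B(\tau,a,L)$ be the event that at least one of the intervals $C=((i-1)a,ia]$, $1\le i\le1/a$, satisfies

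$$\pm Z_t(C)\ge\rho^{-3}g^\pm(\tau a,L)\quad\text{for all }t\in[\tau/\rho,\tau].$$

There is a constant $K$, depending only on $\rho$, such that if $L\ge K$ and $g^\pm(\tau a,L)\ge K$, then

$$P(B(\tau,a,L))\ge1-\exp\Big(-\frac{e^{-L}}{2a}\Big).$$

*Proof of Theorem 2.* We omit the fixed sign from the notation. The classical law of the iterated logarithm gives

$$\limsup_{n\to\infty}|T_n-n|/(2n\log_2n)^{1/2}=1\quad\text{a.s.}\tag{7}$$

By G2, $g_n\ge\min\{na_n,(na_n\log_2n)^{1/2}\}$. Since $a_n\to0$, it follows that $a_n|T_n-n|=o(g_n)$ a.s. Hence by (6) it suffices to prove (5) for $W_n/g_n$, where $W_n=M_{T_n}(a_n)$.

Put $g_n'=g(na_n,\log(1/a_n))$. Then

$$g_n'/g_n\to\kappa^{1/2}.\tag{8}$$

For $\kappa=1$ this follows from G1. For $\kappa<1$ we have $\ell_n=O(\log_2n)$, so that $na_n/\ell_n\to\infty$ and G3 applies.

Fix $\rho\in(1,2]$. A *grid pair* is a pair $(\tau,b)=(\rho^k,\rho^{-j})$ with integers $j,k\ge0$ and $\tau\ge3$. At the end of each step we let $\rho\downarrow1$ along a sequence.

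*Step 1: the almost sure upper bound.* Apply Inequality 1 to each grid pair, with $L=\rho(\log(1/b)+\log_2\tau)$. The numbers

$$e^{-L}/b=\rho^{-j(\rho-1)}(k\log\rho)^{-\rho}$$

are summable over $(j,k)$. So almost surely $\sup_{t\le\tau}M_t(b)\le\rho\,g(\tau b,L)$ for all but finitely many grid pairs.

Given a large $t$ and any $a\in(0,1]$, take the pair with $\tau/\rho<t\le\tau$ and $b/\rho<a\le b$. Then $\tau b\le\rho^2ta$ and $L\le\rho^2(\log(1/a)+\log_2t)$. By G1, $M_t(a)\le\rho^3g(ta,\log(1/a)+\log_2t)$. Thus, for both signs,

$$\limsup_{t\to\infty}\ \sup_{0<a\le1}\ \frac{M_t^\pm(a)}{g^\pm(ta,\log(1/a)+\log_2t)}\le1\quad\text{a.s.}\tag{9}$$

Since $T_n\sim n$, this gives $\limsup W_n/g_n\le1$ a.s.

*Step 2: the upper bound in probability.* Inequality 1 with $\tau=\rho n$, $a=a_n$ and $L=\rho\log(1/a_n)$ gives

$$P(W_n>\rho^2g_n')\le P(T_n>\rho n)+\frac{128}{\rho-1}\,a_n^{\rho-1}\to0.$$

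By (8), $P(W_n/g_n>\kappa^{1/2}+\varepsilon)\to0$ for every $\varepsilon>0$.

*Step 3: the lower bound for the liminf.* We show that $\liminf W_n/g_n\ge\kappa^{1/2}$ a.s. As $W_n\ge0$, we may assume $\kappa>0$. For a grid pair set $L=\rho^{-1}\log(1/b)$, and call the pair *admissible* if

$$L\ge K,\qquad g(\tau b,L)\ge K,\qquad \log\tau\le b^{-2/\kappa}.$$

Each $b$ occurs in at most $b^{-2/\kappa}/\log\rho$ admissible pairs. By Inequality 2, the probabilities that $B(\tau,b,L)$ fails, summed over admissible pairs, total at most

$$\sum_{b=1,\rho^{-1},\rho^{-2},\dots}\frac{b^{-2/\kappa}}{\log\rho}\exp\big(-\tfrac12b^{-(1-1/\rho)}\big)<\infty.$$

So almost surely $B(\tau,b,L)$ occurs for all but finitely many admissible pairs.

For large $n$ take the pair with $\tau/\rho<T_n\le\tau$ and $a_n/\rho<b\le a_n$. Then $L\to\infty$, and $g(\tau b,L)\ge\rho^{-2}g_n'\to\infty$ by G1, (4) and (8). Moreover

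$$\log_2\tau\sim\log_2n\le\ell_n\sim\kappa^{-1}\log(1/b).$$

The pair is therefore eventually admissible, and $W_n\ge\rho^{-5}g_n'$ for all large $n$. Now apply (8).

Steps 2 and 3 show that $W_n/g_n\to\kappa^{1/2}$ in probability. Some subsequence then converges almost surely, so the liminf equals $\kappa^{1/2}$ a.s.

*Step 4: the lower bound for the limsup.* If $\kappa=1$, Step 3 suffices. Assume $\kappa<1$, so that $na_n/\ell_n\to\infty$. Put

$$n_k=k!,\qquad \tau_k=\rho^{1/2}n_k,\qquad s_k=\tau_1+\dots+\tau_{k-1}=o(n_k).$$

Let $B_k$ be the event $B(\tau_k,a_{n_k},\ell_{n_k})$ for the process $Z_{s_k+t}-Z_{s_k}$, $0\le t\le\tau_k$. These events depend on disjoint time intervals and so are independent. Since $e^{-\ell_n}/a_n=1/\log n$, Inequality 2 gives, for large $k$,

$$P(B_k)\ge1-\exp\Big(-\frac1{2k\log k}\Big).$$

The sum of these bounds diverges, so almost surely infinitely many $B_k$ occur.

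Since $T_{n_k}-s_k\sim n_k$, this time eventually lies in $[\tau_k/\rho,\tau_k]$. Hence for infinitely many $k$ there is an interval $C$ of length $a_{n_k}$ with

$$\pm Z_{T_{n_k}}(C)\ge\rho^{-3}g_{n_k}-|Z_{s_k}(C)|.$$

For any $\varepsilon>0$ and all large $k$, (9) and G1–G3 give

$$|Z_{s_k}(C)|\le2g^+(\varepsilon n_ka_{n_k},\ell_{n_k})\sim2\varepsilon^{1/2}g_{n_k}.$$

Thus $\limsup W_n/g_n\ge1$ a.s., and (5) is proved.

Finally, $\omega_n=\max(\omega_n^+,\omega_n^-)$ and $g_n^-\le g_n^+$. The reduction to $W_n$ and Steps 1 and 2 did not use $g_n\to\infty$, so the upper bounds hold for both signs. The lower bounds for $\omega_n$ follow from those for $\omega_n^+$. This proves the last assertion. □

*Proof of Theorem 1.* In (I) and (II) we have $\ell_n\sim\log(1/a_n)\sim\log n$, so $\kappa=1$. In (I), G1 and (3) give

$$g_n^\pm\sim c\,|\beta_c^\pm-1|\log n,\qquad\text{while}\qquad(2na_n\log(1/a_n))^{1/2}\sim(2c)^{1/2}\log n.$$

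In (II), G1 and G3 give $g_n^+\sim\log n/\log(1/c_n)$, which tends to infinity by hypothesis. In (III), $\kappa=c/(1+c)$, and G3 gives $g_n^+\sim(2(1+c)na_n\log_2n)^{1/2}\to\infty$. In each case Theorem 2 yields the assertion. □

*Remark 1.* Formula (6−) of [12] states that the limit for $\omega_n^-$ in (I) is $1$. This cannot be right. The trivial bound $\omega_n^-(a)\le n^{1/2}a$ shows that the limit is at most $(c/2)^{1/2}$, which is less than $1$ for $c<2$. The correct value $(c/2)^{1/2}(1-\beta_c^-)$ is less than $1$ for every $c$, because $h(\beta)>(1-\beta)^2/2$ on $[0,1)$, and it tends to $1$ as $c\to\infty$. It is the value to be expected from the functional laws of [6], and we do not claim it as new.

*Remark 2.* Part (II) of [12] asserts only that the limsup is at most $2$. The exact limit $1$ can also be read from the one-dimensional case of [13, Theorem 1.2(ii)].

*Remark 3.* In (III), [12] takes $a_n=(\log n)^{-c_n}$ with $c_n\to c$. The condition $a_n\to0$, which is the setting of that paper, is automatic for $c>0$. It cannot be dropped for $c=0$: for constant $a_n=a\le\frac12$ the limsup is $(1-a)^{1/2}$, by Cassels' theorem [3].

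*Remark 4.* Under (2) we have $\kappa=1$ and $g_n^+\sim(2na_n\log(1/a_n))^{1/2}\to\infty$. So Theorem 2 also contains (1), without the monotonicity conditions.

## 3. Limit Theorems for the Lipschitz-$\frac12$ Modulus

Because (9) is uniform in $a$, it also controls $\tilde\omega_n$. We need one more property of $g^+$.

**G4.** $g^+(\mu,L)/\mu^{1/2}$ is nonincreasing in $\mu$.

**Theorem 3.** *If $0<a_n<1$ and (4) holds for the plus sign, then*

$$\limsup_{n\to\infty}\ (na_n)^{1/2}\,\tilde\omega_n(a_n)/g_n^+=1\quad\text{a.s.}\tag{10}$$

*When $\kappa=1$, the limsup is a limit.*

Inserting the values of $g_n^+$ found above gives all four parts of Theorem 2 of [12].

*Proof.* Put $d_n=g_n^+/a_n^{1/2}$, so that $d_n\ge(2n\log_2n)^{1/2}$ by G2. By (9), G1, G2 and G4, almost surely and uniformly in $|C|\ge a_n$,

$$\frac{|Z_{T_n}(C)|}{|C|^{1/2}}\le(1+o(1))\frac{g^+(n|C|,\ell_n)}{|C|^{1/2}}\le(1+o(1))\,d_n.$$

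By (6) and (7), the intervals with $a_n\le|C|\le\varepsilon$ therefore contribute at most $1+\varepsilon^{1/2}$ to the limsup in (10).

For longer intervals the required bound is a consequence of Cassels' theorem [3], but it is quickly proved directly. Fix an integer $m\ge1$. Each $C$ is the disjoint union of an interval $C'$ with endpoints in $m^{-1}\mathbb Z$ and at most two intervals of length at most $1/m$. Almost surely,

$$\limsup_{n\to\infty}\frac{|U_n(C')|}{(2\log_2n)^{1/2}}\le|C'|^{1/2},\qquad \limsup_{n\to\infty}\frac{\omega_n(1/m)}{(2\log_2n)^{1/2}}\le2m^{-1/2}.$$

The first bound is the classical law of the iterated logarithm, applied to finitely many $C'$. The second follows from (6), (7), (9) and G3. So the intervals with $|C|>\varepsilon$ contribute at most $1+4(m\varepsilon)^{-1/2}$. Letting $m\to\infty$ and then $\varepsilon\to0$ proves the upper bound.

For the lower bounds, note that the intervals found in Steps 3 and 4 have lengths in $(a_n/\rho,a_n]$. Apply those steps to the sequence $\rho a_n$, which satisfies (4) with the same $\kappa$. The resulting intervals have lengths in $(a_n,\rho a_n]$. By (6), the limsup in (10), and the liminf when $\kappa=1$, are then at least $\rho^{-6}$. Let $\rho\downarrow1$. □

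## 4. Appendix

We first verify the properties of $g^\pm$, and then prove the two inequalities.

*Proof of (3) and G1–G4.* The quotient in (3) has derivative $\theta^{-2}(\mu h(e^{\pm\theta})-L)$. It is therefore smallest where $e^{\pm\theta}=\beta^\pm_{\mu/L}$, and its value there is $\mu|\beta^\pm_{\mu/L}-1|$. The one exception is the minus sign with $\mu\le L$. The quotient then decreases to $\mu$, in agreement with $\beta^-_{\mu/L}=0$. This proves (3), and G1 is immediate from the infimum.

The last two inequalities in G2 follow from

$$e^{-\theta}-1+\theta\le\theta^2/2\le e^\theta-1-\theta.$$

For the first, either $g^-=\mu$, or $\beta=\beta^-_{\mu/L}$ satisfies $L=\mu h(\beta)\le\mu(\beta-1)^2=(g^-)^2/\mu$. Here we used $\log\beta\le\beta-1$.

G3 follows from $h(\beta)\sim(\beta-1)^2/2$ as $\beta\to1$ and $h(\beta)\sim\beta\log\beta$ as $\beta\to\infty$. These give $|\beta_c^\pm-1|\sim(2/c)^{1/2}$ as $c\to\infty$, and $c\beta_c^+\sim1/\log(1/c)$ as $c\to0$.

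For G4, substitute $\theta=y\mu^{-1/2}$ in (3) to obtain

$$\frac{g^+(\mu,L)}{\mu^{1/2}}=\inf_{y>0}\frac1y\Big(L+\sum_{i\ge2}\frac{y^i\mu^{1-i/2}}{i!}\Big).\qquad\square$$

*Proof of Inequality 1.* If $X_0,\dots,X_m$ is a submartingale, Doob's $L^2$ inequality applied to $e^{X_i/2}$ gives

$$E\max_ie^{X_i}\le4Ee^{X_m}.\tag{11}$$

Fix an interval $J=(u,v]$ and a real $\lambda$. Let $t$ range over a finite subset of $[0,\tau]$ containing $\tau$, and let $r,s$ range over a finite subset of $[u,v]$ containing $u$ and $v$. Each of the following processes is a submartingale:

(a) $t\mapsto\max_{r\le s}\lambda Z_t((r,s])$, with the maximum over both $r$ and $s$. It is a maximum of martingales.

(b) $s\mapsto\max_{r:\,r\le s}\lambda Z_\tau((r,s])$. Its increment from $s$ to $s'$ is at least $\lambda Z_\tau((s,s'])$, which is centered and independent of the past.

(c) $r\mapsto\lambda Z_\tau((r,v])$, with $r$ decreasing. It has independent centered increments.

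Apply (11) to (a), (b) and (c) in turn, and then let the finite sets increase to dense sets. By right continuity and monotone convergence,

$$E\sup_{t\le\tau,\ C\subset J}e^{\lambda Z_t(C)}\le64\,Ee^{\lambda Z_\tau(J)}=64\exp\big(\tau|J|(e^\lambda-1-\lambda)\big).$$

Suppose $|J|\le\rho a$, and put $\mu=\rho\tau a$. For each $\theta>0$, Markov's inequality with $\lambda=\pm\theta$ shows that $\sup_{t\le\tau,\,C\subset J}\pm Z_t(C)$ exceeds the quotient in (3) with probability at most $64e^{-L}$. Take the infimum over $\theta$ and use $g^\pm(\mu,L)\le\rho\,g^\pm(\tau a,L)$ to get

$$P\Big(\sup_{t\le\tau,\ C\subset J}\pm Z_t(C)>\rho\,g^\pm(\tau a,L)\Big)\le64e^{-L}.$$

With $\eta=(\rho-1)a\le1$, every interval of length at most $a$ lies in one of the intervals $J_i=(i\eta,i\eta+\rho a]\cap(0,1]$, $0\le i<1/\eta$. There are at most $2/\eta$ of these, and summing over them completes the proof. □

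*Proof of Inequality 2.* Put

$$\mu=\tau a,\qquad\beta=\beta^\pm_{\rho\mu/L},\qquad x=\mu|\beta-1|=g^\pm(\mu,L/\rho),\qquad\delta=\rho^{-1}-\rho^{-2}.$$

Then $\mu h(\beta)\le L/\rho$, and $x\ge g^\pm(\mu,L)/\rho\ge K/\rho$ by G1. For one interval $C$ of length $a$, consider the event

$$A=\Big\{\sup_{t\le\tau}\big|\pm Z_t(C)-xt/\tau\big|\le\delta x\Big\}.$$

On $A$ we have $\pm Z_t(C)\ge\rho^{-2}x\ge\rho^{-3}g^\pm(\mu,L)$ for all $t\in[\tau/\rho,\tau]$. The intervals in the definition of $B(\tau,a,L)$ give $\lfloor1/a\rfloor\ge1/(2a)$ independent copies of $A$. It therefore suffices to prove $P(A)\ge e^{-L}$.

Regard $P$ as the law of the points in $(0,\tau]\times C$, and let $Q$ be the Poisson law of intensity $\beta$ on this rectangle. If $N$ is the number of points, then $dQ/dP=\beta^Ne^{-(\beta-1)\mu}$, with $0^0=1$. Hence

$$E_Q\log(dQ/dP)=\mu h(\beta)\le L/\rho.$$

Write $p=P(A)$ and $q=Q(A)$. Jensen's inequality on $A$ and on its complement gives

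$$L/\rho\ \ge\ q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\ \ge\ q\log\frac1p-\log2.\tag{12}$$

Under $Q$, the process $\pm Z_t(C)-xt/\tau$ has independent centered increments, and its variance at time $\tau$ is $\beta\mu\le\mu+x$. By G2, either $x\ge\mu$ or $x^2\ge\mu L/\rho$, and in both cases $\mu/x^2\le\rho/K$. Kolmogorov's inequality now yields

$$1-q\le\frac{\mu+x}{\delta^2x^2}\le\frac{2\rho}{\delta^2K}.$$

Choose $K$ so large that $\rho^{-1}+(\log2)/K\le1-2\rho/(\delta^2K)$. Then $L/\rho+\log2\le qL$, and (12) gives $\log(1/p)\le L$. □
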